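# Annotation Programs for Null-Based Repairs: How Far RIC-Acyclicity Can Be Relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null-based repairs of a database can be described by disjunctive logic programs that attach annotations to tuples. Bravo and Bertossi give such programs under an acyclicity assumption on the referential constraints. We determine how far this assumption can be relaxed. Our setting is inclusion dependencies under simple match, with non-conflicting *NOT NULL*-constraints and at most one key per relation, which every dependency into that relation must reference. An annotation program exists if and only if the dependencies satisfy a decidable boundedness condition. For primary and foreign keys, this condition is weak acyclicity. In the bounded case, a program without disjunction has exactly one stable model per repair. In the unbounded case, which includes the usual employee–manager table, every repair program in disjunctive Datalog needs, in the worst case, linearly many atoms that are not annotations. This lower bound uses no complexity assumption. It allows unstratified negation and arbitrary built-in predicates on the domain, but not aggregates.

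## 1 Introduction

When a database violates its integrity constraints (ICs), an answer to a query is called consistent if it holds in all the repairs of the database [2]. A general way to obtain these answers is to write a logic program whose stable models are the repairs, and to reason cautiously from it [3, 4].

In [7], Bravo and Bertossi adapt this method to SQL null values. A referential constraint (RIC) is repaired by deleting a tuple or by inserting one padded with nulls. Their repair semantics covers cyclic RICs, but their correspondence between repairs and stable models [7, Theorem 4] assumes that the constraints are *RIC-acyclic*. Assumptions of this kind remain in the later programs of [9, 6]. The encodings in [15] use aggregates and address other repair semantics.

It is natural to ask whether better rules would remove the assumption. Complexity does not settle this. Unrestricted disjunctive Datalog expresses all $\Sigma^p_2$ properties [11], and deletion repairs for primary and foreign keys can be checked in polynomial time, even with cycles [10]. However, for keys and RICs the programs of [7] have a special feature: every atom they derive concerns a single database tuple. This keeps their stable models linear in the size of the database. We call any program with this feature an *annotation program*, whatever its rules are.

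Here we characterize when annotation programs exist, for inclusion dependencies with non-conflicting *NOT NULL*-constraints and, optionally, primary keys that the dependencies reference. They exist exactly when the dependencies are *bounded*, a decidable condition. The main result is the lower bound. For every unbounded set and every program, we construct a database on which any stable model made of annotations survives an extension of the data that changes the consistent answers.

The closest lower bounds we know are those for monadic NP, on directed reachability [1] and on connectivity of ordered graphs [16]. They do not apply, because annotation programs define both properties, although our arrangement of constants in columns is inspired by [16]. In [18], disjunctive programs are separated from normal programs under arity bounds, whereas our bound holds against disjunctive programs. Encodings of acyclicity are studied in [13]. As a by-product, we show that directed acyclicity has no encoding in disjunctive Datalog that only annotates vertices and edges.

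## 2 Preliminaries

We fix a finite relational schema and an infinite domain $\mathcal U$ containing $null$. A *tuple* is a ground database atom, and an *instance* is a finite set of tuples. The set of non-null constants of a tuple $t$ is $val(t)$.

We write $t\sqsubseteq u$, and say that $u$ *subsumes* $t$, if the two tuples have the same predicate and agree wherever $t$ is non-null. The strict version is $\sqsubset$. For a set $I$ of tuples, ${\downarrow}I$ is the set of tuples subsumed by its members, and $\max I$ is the set of its $\sqsubseteq$-maximal members.

A *RIC* is an inclusion dependency $\sigma: P[X]\subseteq Q[Y]$, where $X,Y$ are nonempty lists of equal length without repeated positions. Full inclusion dependencies are allowed. A $P$-tuple $t$ with no null in $X$ has the *demand* $\sigma(t)$, which is the $Q$-tuple with $t[X]$ in positions $Y$ and nulls elsewhere. A tuple subsuming a demand is a *witness* for it. A set $I$ satisfies $\sigma$ if every demand $\sigma(t)$ with $t\in I$ has a witness in $I$. This is the simple-match semantics of SQL adopted in [7]. The closure of a set $K$ under taking demands is $cl(K)$.

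Throughout, $IC$ is a finite set consisting of:

- A set $\Sigma$ of RICs.
- *Binary denials*. These are universal constraints with at most two database atoms in the antecedent and only built-ins in the consequent, such as functional dependencies and check constraints. As in [7], a violation must give non-null values to all variables that occur more than once.
- *Non-conflicting NOT NULL-constraints* (NNCs). Non-conflicting means that a position of $Q$ declared non-null is referenced by every RIC into $Q$.

We call $IC$ *single-key* if its only denials are functional dependencies expressing at most one key per predicate, and every RIC into a predicate with a key references exactly that key. In particular, every $IC$ without denials is single-key.

Fix an instance $D$, and let $\Delta(J)$ be the symmetric difference of $D$ and $J$. We write $J\le_D J'$ if every tuple in $\Delta(J)\setminus\Delta(J')$ is strictly subsumed by one in $\Delta(J')\setminus\Delta(J)$. A *repair* is a consistent instance $J$ such that no other consistent $J'$ has $J'\le_D J$. This is the comparison of [7, Definition 6], with changes common to both instances exempted, as is needed for reflexivity (cf. [6]).

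**Lemma 1.** Let $K^*=K\cup\max cl(K)$. A consistent instance $J$ is a repair of $D$ iff (i) $J=(J\cap D)^*$, and (ii) $J\cup E$ is inconsistent for every nonempty $E\subseteq D\setminus J$. In particular, every maximal consistent subset of $D$ is a repair. □

The proofs are in the Appendix.

A *program* $\Pi$ is a finite set of safe, function-free disjunctive rules with default negation, under the stable model semantics [14]. Database predicates do not occur in heads. Bodies may use any built-in predicates, that is, fixed relations on $\mathcal U$. There are no aggregates or conditional literals.

A stable model $M$ of $\Pi\cup D$ determines the instance $D_M=\{P(\bar a)\mid P^{\star\star}(\bar a)\in M\}$. The program *specifies the repairs* if, for every $D$, these instances are exactly the repairs of $D$.

**Definition 1.** An atom is an *annotation* over $D$ if its constants other than $null$ and those of $\Pi$, if there are any, occur together in one tuple of $D$. We call $\Pi$ an *annotation program* if, for every $D$, all stable models of $\Pi\cup D$ consist of annotations. □

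For our constraints, the programs of [7] are annotation programs. The definition does not restrict the joins or the recursion in the rules.

**Example 1.** Consider $Emp(Id,Boss)$ with key $Id$ and foreign key $Emp[2]\subseteq Emp[1]$. The instance $\{Emp(a,b),Emp(b,a)\}$ is consistent. Yet the program of [7], if applied to this cyclic constraint, has a stable model that deletes both tuples. Each deletion justifies the other. □

## 3 Bounded Sets of Referential Constraints

In Example 1, the spurious model can be improved only by restoring a whole cycle of tuples, and such cycles can be arbitrarily long. Not all cyclic RICs behave in this way.

**Example 2.** Let $Emp(Id,Name)$ and $Badge(Id,Room)$ reference each other through $Id$. In a consistent instance, every tuple lies in a consistent subset with at most two tuples. □

**Definition 2.** $\Sigma$ is *bounded* if there is a number $b$ with the following property. In every finite or infinite set $I\models\Sigma$, every tuple belongs to a subset $S\models\Sigma$ with $|S|\le b$. □

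We recall weak acyclicity [12]. Form a graph on the positions of the schema. A RIC $P[X]\subseteq Q[Y]$ contributes an ordinary edge from each position of $X$ to the matching position of $Y$. It also contributes a *special* edge from each position of $X$ to each position of $Q$ outside $Y$. The set $\Sigma$ is *weakly acyclic* if no cycle contains a special edge. RIC-acyclic sets are weakly acyclic, and Example 2 shows that the converse fails.

The next proposition adapts known arguments on chase termination [12, 8].

**Proposition 1.** Every weakly acyclic $\Sigma$ is bounded. The converse holds if all RICs into the same predicate reference the same set of positions. □

**Example 3.** Take the four RICs expressing $Works[1]=Emp[1]$ and $Works[2]=Dept[1]$, with $Works$ binary and the other predicates unary. They are not weakly acyclic, but they are bounded with $b=3$. □

**Example 4.** For a ternary $R$, take $R[2]\subseteq R[1]$ and $R[1,2,3]\subseteq R[2,1,3]$. Without nulls, the pairs $\{R(a,b,c),R(b,a,c)\}$ would give the bound 2. However, $\{R(i,i+1,null)\mid i\ge0\}$ satisfies both RICs, and none of its finite nonempty subsets does. Here unboundedness is caused by the null values. □

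We now show that every unbounded set admits a periodic path like the one in Example 4. A *support* of a tuple $\alpha$ in $I$ is a subset $S\subseteq I$ with $S\models\Sigma$ and $\alpha\in{\downarrow}S$.

**Definition 3.** Let $C$ and $V$ be finite sets, and call $V\times\{p\}$ *layer* $p$. Let $G$ be an instance whose non-null constants lie in $C$ and layers 0 and 1. Write $G_p$ for its shift to layers $p$ and $p+1$, and let $G_\infty=\bigcup_{p\ge0}G_p$. Let $\alpha\in{\downarrow}G$ be a demand whose non-null constants lie in $C$ and layer 0, not all in $C$. The pair $(G,\alpha)$ is a *chain* if:

(a) $G_\infty\models\Sigma$;

(b) every tuple of $G$ subsumes a demand;

(c) $\alpha$ has no finite support in $G_\infty$. □

Condition (b) ensures that non-conflicting NNCs are satisfied.

**Example 5.** (example 1 cont.) Writing $p$ for the only constant of layer $p$, a chain is given by $G=\{Emp(0,1)\}$ and $\alpha=Emp(0,null)$. □

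**Theorem 1.** $\Sigma$ is unbounded iff it has a chain. Boundedness is decidable. □

The difficulty is that following one demand generates others, which may witness it by accident. The proof first sets aside a largest collection of constants that can persist forever. It then satisfies each demand with a minimal finite set, so that no later part of the path can offer a shortcut.

## 4 Repair Programs for Bounded Constraints

For a bounded set, condition (ii) of Lemma 1 can be tested on a bounded number of tuples.

**Definition 4.** Let $\Sigma$ have bound $b$. The program $\Pi_b(IC)$ has the following rules, for all database predicates $P,Q,P_i$. A condition in square brackets is a quantifier-free formula over built-ins. It is expanded into one rule for each disjunct of its disjunctive normal form.

1. $keep_P(\bar x)\leftarrow P(\bar x),\ not\ del_P(\bar x)$.
   $del_P(\bar x)\leftarrow P(\bar x),\ not\ keep_P(\bar x)$.
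2. $cl_P(\bar x)\leftarrow keep_P(\bar x)$.
   For each RIC $P[X]\subseteq Q[Y]$, the rule $cl_Q(\bar y)\leftarrow cl_P(\bar x),\ [\bar x[X]\text{ has no null}]$, where $\bar y$ has $\bar x[X]$ in positions $Y$ and $null$ elsewhere.
3. $sub_P(\bar x)\leftarrow cl_P(\bar x),\ cl_P(\bar y),\ [P(\bar x)\sqsubset P(\bar y)]$.
   $P^{\star\star}(\bar x)\leftarrow keep_P(\bar x)$.
   $P^{\star\star}(\bar x)\leftarrow cl_P(\bar x),\ not\ sub_P(\bar x)$.
4. $cand_P(\bar x)\leftarrow P(\bar x)$.
   $cand_P(\bar x)\leftarrow P^{\star\star}(\bar x)$.
   $bad_P(\bar x)\leftarrow cand_P(\bar x),\ Q^{\star\star}(\bar y),\ [\{P(\bar x),Q(\bar y)\}\text{ violates a denial or NNC}]$.
5. $\leftarrow P^{\star\star}(\bar x),\ del_P(\bar x)$.
   $\leftarrow P^{\star\star}(\bar x),\ bad_P(\bar x)$.
6. For $1\le n\le b$:
   $\leftarrow del_{P_1}(\bar x_1),\ \bigwedge_{i\le n}\big(cand_{P_i}(\bar x_i),\ not\ bad_{P_i}(\bar x_i)\big),\ [\{P_1(\bar x_1),\dots,P_n(\bar x_n)\}\models IC]$. □

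Rules 1 choose the tuples to keep, and rules 2 and 3 add the required insertions. Rules 4 and 5 check the result. Rule 6 rejects it if some deleted tuples can be restored together.

**Theorem 2.** If $\Sigma$ has bound $b$, then $\Pi_b(IC)$ is an annotation program without disjunction. For every $D$, the map $M\mapsto D_M$ is a bijection from its stable models to the repairs. □

This theorem allows arbitrary binary denials, and so several keys per relation.

## 5 Limits of Annotation Programs

For single-key constraints, supports determine the consistent answers that we need.

**Lemma 2.** Let $IC$ be single-key, let $D$ satisfy the NNCs, and let $\alpha$ be a demand. Every repair of $D$ contains a witness for $\alpha$ iff $\alpha$ has a support in $D$. □

The next theorem says that annotations cannot certify the absence of a support.

**Theorem 3.** Let $\Sigma$ be unbounded and let $\Pi$ be any program. There are an instance $D$ and a demand $\alpha$ without support in $D$ for which the following holds. Every stable model $M$ of $\Pi\cup D$ that consists of annotations extends to a stable model $M^+$ of $\Pi\cup D^+$, for some instance $D^+\supseteq D$, such that:

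(a) $\alpha$ has a support in $D^+$;

(b) no atom of $M^+\setminus M$ contains all of $val(\alpha)$.

Moreover, every tuple of $D$ and of $D^+$ subsumes a demand. □

The idea is as follows. We wind a long part of a chain around a cycle of columns, and replace one half of each turn by many parallel strands. The stable model then tolerates one more strand. No rule has enough variables to follow a strand from end to end, so the new strand can lead from a late turn back to an early one. This closes a cycle. Any failure of minimality on the new strand can be transferred to an old strand, so the extended model is still stable.

A program *computes the consistent answers* to a projection $Q[Y]$ if, for every $D$ and null-free $\bar a$, the atom $Ans(\bar a)$ is in every stable model iff $\bar a$ is in $Q[Y]$ in every repair.

**Theorem 4.** For a single-key $IC$, the following are equivalent:

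(a) $\Sigma$ is bounded.

(b) An annotation program without disjunction specifies the repairs, with one stable model per repair.

(c) Some annotation program specifies the repairs.

(d) For every RIC $P[X]\subseteq Q[Y]$ in $\Sigma$, some annotation program computes the consistent answers to $Q[Y]$.

Furthermore, if $\Sigma$ is unbounded and $\Pi$ is any program that specifies the repairs, then there is $\varepsilon>0$ such that, for arbitrarily large $D$, some stable model of $\Pi\cup D$ has at least $\varepsilon|D|$ atoms that are not annotations. □

Together with Proposition 1, this gives a syntactic criterion.

**Corollary 1.** Let $IC$ consist of primary keys, foreign keys referencing them, and non-conflicting NNCs. An annotation program specifies its repairs iff the foreign keys are weakly acyclic. □

In particular, no choice of annotations and rules handles Example 1. For that constraint, an acyclic set of null-free tuples has no nonempty consistent subset. With the chain of Example 5, the graph $D$ built for Theorem 3 is acyclic, while $D^+$ contains a support and hence a cycle.

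**Corollary 2.** No annotation program has a stable model on exactly the acyclic finite directed graphs. □

The restriction to one tuple per atom is sharp, as the standard technique of iterating along an order [11] shows.

**Proposition 2.** With a built-in linear order, every single-key $IC$ has a program without disjunction that specifies the repairs, with one stable model per repair, and whose atoms each involve at most two tuples of $D$. □

## 6 Conclusions

For single-key constraints, RIC-acyclicity can be relaxed to boundedness and no further, as long as programs only annotate tuples. For primary and foreign keys, the limit is weak acyclicity. Beyond it, a program in disjunctive Datalog must derive, in the worst case, linearly many atoms that relate different tuples.

The classification does not cover several keys per relation, or the general universal constraints of [7]. We also leave open the complexity of deciding boundedness, and whether the lower bound survives when a successor relation on the active domain is supplied with the data.

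## Appendix: Proofs

We use the following consequences of the definitions.

- If $t\sqsubseteq u$ and $\sigma(t)$ is defined, then $\sigma(u)=\sigma(t)$. Hence $I\models\Sigma$ and $K\subseteq{\downarrow}I$ imply $cl(K)\subseteq{\downarrow}I$.
- Satisfaction of $\Sigma$ is preserved by unions, and by maps that fix $null$ and send non-null constants to non-null constants.
- If $I$ satisfies the denials, so does every subset of ${\downarrow}I$.
- A tuple that subsumes a demand satisfies the NNCs.

### A.1 Lemmas 1 and 2

**Lemma 1.** Put $K=J\cap D$. Suppose that $J$ is a repair. Then (ii) holds, because restoring tuples shrinks $\Delta(J)$.

The set $K^*$ is contained in ${\downarrow}J$ and is consistent by the facts above. Let $d\in\Delta(K^*)\setminus\Delta(J)$. Since $K\subseteq K^*$, we have $d\in K^*\setminus(D\cup J)$, so $d\sqsubset u$ for some $u\in J$. As $d$ is maximal in $cl(K)$, we have $u\notin cl(K)$. Thus $u\in\Delta(J)\setminus\Delta(K^*)$. This shows $K^*\le_D J$, and (i) follows.

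Conversely, assume (i) and (ii), and let $J'\le_D J$ be consistent. We first show $K\subseteq{\downarrow}J'$. Otherwise, take $t\in K\setminus{\downarrow}J'$ with as many non-null positions as possible. Then $t\sqsubset t'$ for some $t'\in\Delta(J)\setminus\Delta(J')$. Since $t'\notin J'$, we have $t'\in J\setminus D$. By (i), $t'\in cl(\{u\})$ for some $u\in K$. The tuple $u$ has at least as many non-null positions as $t'$, so $u\in{\downarrow}J'$ by the choice of $t$. Then $t'$ and $t$ are in ${\downarrow}J'$, a contradiction.

It follows that $J\subseteq{\downarrow}J'$. Put $E=(J'\cap D)\setminus J$. Since $\Delta(J)\setminus\Delta(J')\subseteq J\cup E$, the comparison gives $J'\subseteq{\downarrow}(J\cup E)$. Hence ${\downarrow}J'={\downarrow}(J\cup E)$, and $J\cup E$ is consistent. By (ii), $E=\emptyset$.

By (i), the tuples of $J\setminus D$ are maximal in ${\downarrow}J={\downarrow}J'$, so they belong to $J'$. Thus $\Delta(J)\setminus\Delta(J')$ is empty, and $J'\le_D J$ forces $J'=J$. □

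**Lemma 2.** A maximal consistent subset of $D$ is a repair. If it witnesses $\alpha$, it is a support.

Conversely, let $S$ be a support and $J$ a repair. Let $E$ contain all tuples of $S\setminus J$ over predicates without a key. For each other predicate, add one tuple of $S$ for each null-free key value that occurs in $S$ but not in $J$. Every demand witnessed in $S$ is witnessed in $J\cup E$, and no key or NNC is violated. So $J\cup E$ is consistent. By Lemma 1, $E=\emptyset$, and hence $\alpha\in{\downarrow}J$. □

### A.2 Proposition 1

Let $\Sigma$ be weakly acyclic, and let $t\in I\models\Sigma$. Choose one witness in $I$ for each demand, and close $\{t\}$ under these choices. The resulting set $S$ satisfies $\Sigma$.

The *rank* of a position is the largest number of special edges on a path ending there. Take a constant occurring in $S$ at a position of rank at most $r$, and trace it back through the construction. It comes either from $t$ or from an unreferenced position, of rank at most $r$, in a chosen witness. In the second case, the demand took all its constants from positions of rank less than $r$. By induction on $r$, the number of such demands and constants is bounded independently of $I$. So is $|S|$.

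For the converse, let $Y_Q$ be the common set of referenced positions of $Q$. For a $Q$-tuple $d$ that is non-null exactly on $Y_Q$, obtain $w(d)$ by filling each other position $i$ with a term $f_{Q,i}(d)$. Regard distinct terms as distinct constants.

Take a cycle with a special edge and a tuple $t=w(d)$ over a predicate on it. Close $\{t\}$ under $u\mapsto w(\sigma(u))$, for $\sigma\in\Sigma$. In the resulting set $I$, each demand has exactly one witness. Thus no proper subset containing $t$ satisfies $\Sigma$. Along the cycle, ordinary edges preserve the current term and special edges increase its depth. Hence $I$ is infinite. □

### A.3 Theorem 1

A chain gives unboundedness, since a witness for $\alpha$ lies in no finite subset of $G_\infty$ satisfying $\Sigma$.

For the converse, consider sequences $F_0,\alpha_1,F_1,\alpha_2,\dots$ of instances and tuples. Put $H_i={\downarrow}cl(F_0\cup\dots\cup F_{i-1})$, with $H_0=\emptyset$. Such a sequence is a *track* if, for $i\ge1$:

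- **(T1)** $\alpha_i\in\max cl(F_{i-1})$ and $\alpha_i\notin F_{i-1}\cup H_{i-1}$.
- **(T2)** The non-null constants that $F_i$ shares with earlier sets are those of $\alpha_i$.
- **(T3)** $F_i$ is inclusion-minimal among the sets $F$ such that $\alpha_i\in{\downarrow}F$ and every $d\in cl(F)$ with $val(\alpha_i)\subseteq val(d)$ lies in ${\downarrow}F\cup H_i$.

By (T1), $\alpha_i$ is a demand and is maximal in $H_i$. Also, $val(\alpha_i)\not\subseteq val(\alpha_{i+1})$. Otherwise (T3) would put $\alpha_{i+1}$ in ${\downarrow}F_i\cup H_i$, contrary to (T1). With (T2), we obtain:

- **(T4)** No $F_j$ with $j>i$ contains all of $val(\alpha_i)$.

*Step 1: an unbounded set has an infinite track.* For each $b$, it is first-order expressible that a tuple lies in no subset of size at most $b$ satisfying $\Sigma$. By compactness, some countable $I\models\Sigma$ has a tuple that lies in no finite subset satisfying $\Sigma$.

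For a set $B$ of non-null constants, call $S$ *$B$-closed* if every $d\in cl(S)$ with $B\subseteq val(d)$ lies in ${\downarrow}S$. Choose $B$ of maximum size such that some $t\in I$ lies in no finite $B$-closed subset of $I$. The maximum exists, because the empty set qualifies and necessarily $B\subseteq val(t)$.

We build a tree of instances and a map $h$ that sends each of them into $I$. The map fixes $B$ and is injective on the constants of each node. The root contains $t$ and, for each of the finitely many $d\in{\downarrow}I$ with $val(d)=B$, one tuple of $I$ subsuming $d$. On the root, $h$ is the identity.

A node $F_{i-1}$ has a child for each $\alpha_i$ that satisfies (T1) along its branch and has $B\subsetneq val(\alpha_i)$. By the choice of $B$, a witness for $h(\alpha_i)$ lies in a finite $val(h(\alpha_i))$-closed subset of $I$. Copy this subset, renaming $h(\alpha_i)$ back to $\alpha_i$ and using new constants elsewhere. Let $h$ undo this renaming, and shrink the copy to a set $F_i$ satisfying (T3). Every branch is then a track.

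The union of the images of the nodes is $B$-closed. Indeed, the root takes care of demands whose set of constants is exactly $B$. Any other relevant demand is $h(d)$, where $d\in cl(F)$ for a node $F$ and $B\subsetneq val(d)$. Take the first node $F'$ on that branch with $d\in{\downarrow}cl(F')$, and a tuple $\beta\in\max cl(F')$ subsuming $d$. Either $\beta\in F'$, or $F'$ has a child that witnesses $\beta$.

This union contains $t$, so it is infinite. The tree is finitely branching, and König's lemma gives an infinite track.

*Step 2: the track can be made periodic.* The *state* at $i$ consists of $\alpha_i$ and the tuples of $H_i$ whose non-null constants lie in $val(\alpha_i)$. There are finitely many states up to renaming. So two indices $a\ge1$ and $a+q>a$ have isomorphic states.

By (T2), a tuple of $H_i$ over the constants of $F_i$ belongs to the state at $i$. Therefore (T3) for $F_i$, (T1) for $\alpha_{i+1}$, and the next state depend on the earlier sets only through that state. We can thus repeat the segment from $\alpha_a$ to $\alpha_{a+q}$ forever, introducing new constants each time. This gives a track and an injective map $\theta$ on constants with $\theta(F_i)=F_{i+q}$ and $\theta(\alpha_i)=\alpha_{i+q}$ for all $i\ge a$.

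*Step 3: there is no finite support.* Put
$$R_i=\max cl(F_i)\setminus\{\alpha_{i+1}\},\qquad R=\bigcup_{i\ge a}R_i .$$
The tuple $\alpha_i$ is subsumed by a maximal tuple of $cl(F_i)$, which by (T4) is not $\alpha_{i+1}$. Hence $\alpha_i\in{\downarrow}R_i$. So $cl(F_i)\subseteq{\downarrow}R$ for all $i\ge a$, and $R\models\Sigma$.

For $i\ge 1$, a tuple of $F_i$ that subsumes no demand could be removed, contrary to (T3). Thus every tuple of $R$ subsumes a demand.

Fix $i\ge a$, and let $u\in R$ contain $val(\alpha_i)$. By (T4), $u\in R_j$ for some $j\le i$. If $j<i$, then $u\in H_i$. If $j=i$, then (T3) and the maximality of $u$ apply. In both cases,
$$u\in F_i\cup H_i. \tag{1}$$
If moreover $\alpha_i\sqsubseteq u$, then $u\in F_i$. To see this, suppose $u\in H_i$. Then $u=\alpha_i$, since $\alpha_i$ is maximal in $H_i$. This tuple is in no $R_j$ with $j<i$, by (T1) and the definition of $R_{i-1}$. So $u\in R_i\cap{\downarrow}F_i\subseteq F_i$.

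Now let $S$ be a support of $\alpha_i$ in $R$. By the last observation and (1), $S\cap F_i$ has both properties in (T3). Minimality gives $F_i\subseteq S$, so $S$ also supports $\alpha_{i+1}$. By induction, a support of $\alpha_a$ contains every $F_i$ with $i\ge a$. By (T4), it is infinite.

*Step 4: layers.* Let $A_p=val(\alpha_{a+pq})$, and let $E_p$ be the set of non-null constants of $F_{a+pq},\dots,F_{a+(p+1)q-1}$. By (T2), a constant in $E_p\cap E_{p'}$ with $p<p'$ belongs to each of $A_{p+1},\dots,A_{p'}$.

Put $C=\bigcap_p A_p$. The sets $A_0\cap A_p$ decrease to $C$. Also $\theta(C)\supseteq C$, so $\theta$ permutes $C$. After replacing $q$ by a multiple and $\theta$ by the corresponding power, $\theta$ fixes $C$ pointwise and $A_p\cap A_{p+1}=C$.

The sets $L_p=E_p\setminus A_{p+1}$ are then pairwise disjoint, $\theta(L_p)=L_{p+1}$, and $E_p\subseteq C\cup L_p\cup L_{p+1}$. Take them as the layers, with $V=L_0$. Put $G=R_a\cup\dots\cup R_{a+q-1}$ and $\alpha=\alpha_a$. Then $G_\infty=R$ and $val(\alpha)\subseteq C\cup L_0$. By (T4), $val(\alpha)\not\subseteq C$. So $(G,\alpha)$ is a chain.

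*Decidability.* Having bound $b$ amounts to the validity of a first-order sentence, so boundedness is semi-decidable. By Steps 1–4, $\Sigma$ is unbounded iff some finite track has two isomorphic states. This is also semi-decidable. □

### A.4 Theorem 2 and Proposition 2

**Theorem 2.** Rules 1 choose an arbitrary $K\subseteq D$. Given this choice, rules 2–4 are stratified and have one stable model. Its output is $J=K^*$, which satisfies $\Sigma$. Each derived atom takes its non-null constants from one tuple of $D$. Constraints 5 hold iff $K=J\cap D$ and $J$ is consistent. Assume that they hold.

Suppose that constraint 6 fires on a set $S$. Then $S$ is consistent, and none of its tuples conflicts with a tuple of $J$. As the denials are binary, $J\cup S$ is consistent. Moreover, $S\setminus J$ is a nonempty subset of $D$. So condition (ii) of Lemma 1 fails.

Conversely, suppose that $J\cup E$ is consistent for a nonempty $E\subseteq D\setminus J$. A tuple of $E$ lies in a subset $S\subseteq J\cup E$ with $S\models\Sigma$ and $|S|\le b$. Constraint 6 fires on $S$.

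By Lemma 1, the outputs are exactly the repairs. Each determines its stable model, because $K=J\cap D$. □

**Proposition 2.** Keep rules 1–5. Define the *dead* tuples inductively. A deleted tuple is dead if it violates an NNC, or is $bad$, or has a demand with no witness in $J$ and only dead witnesses among the deleted tuples.

To express the last condition, group the deleted $Q$-tuples by their values on $Y$, for each RIC $P[X]\subseteq Q[Y]$. Order each group lexicographically. Stratified rules define its first tuple, last tuple and successor relation, using atoms on at most two tuples. Positive recursion along the successor relation then derives that all tuples of a group are dead. A separate rule handles demands with no deleted witness. Replace constraint 6 by the requirement that every deleted tuple be dead. Given $K$, the program is again stratified.

If $E\subseteq D\setminus J$ and $J\cup E$ is consistent, then by induction no tuple of $E$ is dead. Conversely, the deleted tuples that are not dead satisfy $\Sigma$ together with $J$. Discarding all but one of them for each null-free key value makes this union consistent. So the new constraint expresses (ii). □

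### A.5 Theorem 3

By Theorem 1, there is a chain $(G,\alpha)$. Let $k\ge1$ bound the number of variables in a rule of $\Pi$, and put $\ell=k+1$. We use numbers $n$ and $m$, specified below. The number $n$ depends only on $\Pi$ and $G$, and $m$ depends only on these and $n$.

*The instance.* Layer $p$ belongs to *column* $p\bmod 2\ell$ and to *round* $\lfloor p/2\ell\rfloor$. Columns $1,\dots,\ell$ are *inner*, and the other $\ell$ columns are *outer*. Let $D$ be the union of $m$ copies of $G_0\cup\dots\cup G_{2\ell n-1}$. The copies share $C$ and the outer layers, while each has its own inner layers.

The inner constants of copy $s$ in round $w$ form the *strand* $(w,s)$. Its *entry* is layer $2\ell w$ and its *exit* is layer $2\ell w+\ell+1$. Identifying the copies maps $D$ into $G_\infty$ and fixes $\alpha$. So $\alpha$ has no support in $D$.

Order the constants with $C$ first, and then by column. Within an outer column, order them by round and then by their element of $V$. Within an inner column, order them by copy, then by round, then by their element of $V$. For each $s<m$, reserve an unused strand $Z_s$, placed between copies $s$ and $s+1$ in every inner column.

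Built-ins are handled by the usual Ramsey argument (cf. [5]). There is an infinite sequence in $\mathcal U$, avoiding $null$ and the constants of $\Pi$, on which order-preserving substitutions preserve all built-ins of $\Pi$, with those constants allowed as parameters. We take our constants from this sequence, in the order just described.

*Locality.* Call $null$ and the constants of $\Pi$ and $C$ *fixed*, and our other constants *movable*. A *renaming* is an order-preserving injection between sets of movable constants. For a set $M$ of atoms and a set $W$ of movable constants, $M[W]$ consists of the atoms whose movable constants lie in $W$. Write $\Pi^M$ for the reduct. For $N\subseteq M$:

> **(L)** If $N\models\Pi^M$, then $N[W]\models\Pi^{M[W]}$ for every $W$. Conversely, if this holds for all $W$ with $|W|\le k$, then $N\models\Pi^M$.

The first part holds by safety: a ground rule whose positive body lies in $N[W]$ has all its movable constants in $W$. The second holds because a violated ground rule has at most $k$ movable constants. The condition $N[W]\models\Pi^{M[W]}$ is invariant under renamings.

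Now let $M$ be a stable model of $\Pi\cup D$ consisting of annotations. The movable constants of any atom of $M$ lie in two consecutive layers and meet at most one strand.

*Step 1: adding a parallel strand.* The *letter* of copy $s$ is the set of atoms of $M$ that meet its strands, with the index $s$ erased. The number of possible letters does not depend on $m$.

As in the theory of piecewise testable languages [17], consider the set of subsequences of length at most $k$ of the word formed by the letters of copies $s,\dots,m$. These sets decrease with $s$. For large enough $m$, two consecutive ones are equal. Hence there is $s<m$ such that:

> **(S)** Any $k$ or fewer copies among $s,\dots,m$ can be mapped, in increasing order, to copies among $s+1,\dots,m$ with the same letters.

Put $Z=Z_s$. For $w<n$, obtain $M_w$ from $M$ by adding a duplicate of every atom that meets strand $(w,s)$, with that strand replaced by $Z$. For $|W|\le k$, we have two facts.

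**(A)** *Some renaming maps $M_w[W]$ onto a set $M[W']$.* This is trivial if $W$ misses $Z$. Otherwise, apply (S) to copy $s$ and the at most $k-1$ later copies that $W$ meets. Send $Z$ to the strand of round $w$ in the image of copy $s$, and send the later copies to their images. Leave everything else in place.

**(B)** *Some renaming maps $M[W]$ onto a set $M_w[W']$, sends exactly the constants of strand $(w,s)$ into $Z$, and fixes the outer constants.* Leave in place the copies before $s$ and the strands $(r,s)$ with $r<w$. Send strand $(w,s)$ to $Z$. Move the strands $(r,s)$ with $r>w$, and the later copies, according to (S).

Both maps preserve the order within each column. They preserve atoms in both directions, because the letters agree and no atom meets two strands.

*Step 2: redirecting the strand.* In $M_w$, *mark* $Z$ and the entry and exit of round $w$. The *label* of a movable constant records its column, its element of $V$, and whether it is marked. A marked constant is determined by its label.

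The *core* of $M_w$ is the set of atoms meeting $Z$. Their movable constants are all marked, so we write them using labels. The *type* of $W$ in $M_w$ is the pair $(W,M_w[W])$, up to label-preserving renamings. The *profile* of $M_w$ consists of its core and the set of types of all $W$ with $|W|\le k$.

The number of possible profiles is bounded in terms of $\Pi$ and $G$ alone. Choose $n$ larger than this bound. Then $M_w$ and $M_{w'}$ have the same profile for some $w<w'$.

Obtain $M^+$ from $M$ by adding this common core, placed on $Z$, the **entry of round $w'$**, and the **exit of round $w$**. Mark these constants. Let $D^+$ be the set of database atoms of $M^+$.

**(C)** *The sets of size at most $k$ realize the same types in $M^+$ as in $M_w$.*

Such a set $W$ misses an inner column and an outer column. Removing these two columns splits the cycle of columns into two arcs, possibly empty. The first arc avoids column $\ell+1$, and on it $M^+$ and $M_{w'}$ have the same atoms and labels. The second avoids column 0, and on it $M^+$ and $M_w$ have the same atoms and labels.

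No atom meets both arcs, and the order between constants of different columns is determined by their labels. So the type of $W$ is determined by the types of its two parts. Since $M_w$ and $M_{w'}$ have the same profile, the first part can be replaced by a set that has the required type in the other structure. This set lies in the same columns. Keeping the second part unchanged proves (C) in both directions.

*Step 3: stability.* By (C), (A) and (L), we have $M^+\models\Pi^{M^+}$.

Suppose that $D^+\subseteq N\subseteq M^+$ and $N\models\Pi^{M^+}$. Restricting to the constants outside $Z$ gives, by (L), a model of $\Pi^M\cup D$ contained in $M$. Since $M$ is stable, $M\subseteq N$. Thus $O=M^+\setminus N$ is part of the core, and it contains no database atom. Let $O'\subseteq M$ be the corresponding set of atoms on strand $(w,s)$.

In $M$, mark strand $(w,s)$ and its entry and exit. Let $|W|\le k$. By (B) and (C), a label-preserving renaming maps $M[W]$ onto some $M^+[W']$. Since labels determine marked constants, it maps $O'[W]$ onto $O[W']$. Hence it maps $(M\setminus O')[W]$ onto $N[W']$.

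Applying (L) in both directions gives $M\setminus O'\models\Pi^M$. This set contains $D$, so $O'=\emptyset$ by the stability of $M$. Therefore $N=M^+$, and $M^+$ is a stable model of $\Pi\cup D^+$.

*Step 4: the support.* Follow the layers of copy 1 from layer 0 to the entry of round $w'$. Pass through $Z$ to the exit of round $w$, follow copy 1 again to the entry of round $w'$, and repeat forever. Any two consecutive layers of this walk carry a copy of $G$ in $D^+$. So the walk maps $G_\infty$ into $D^+$ and fixes $\alpha$. The image is a support of $\alpha$, which proves (a).

Since $w'>0$, no new atom meets layer 0, whereas $\alpha$ does. This proves (b). Finally, every tuple of $D^+$ is a copy of a tuple of $G$, and so subsumes a demand. □

### A.6 Theorem 4

Theorem 2 gives (a)⇒(b), and (b)⇒(c) is immediate. For (c)⇒(d), add the rule $Ans(\bar x[Y])\leftarrow Q^{\star\star}(\bar x)$.

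For (d)⇒(a), suppose that $\Sigma$ is unbounded. Fix a chain $(G,\alpha)$, and let $Q[Y]$ be the target of a RIC that yields the demand $\alpha$. Apply the construction of Theorem 3, with this chain, to an annotation program for $Q[Y]$. Put $\bar a=\alpha[Y]$.

By Lemma 2, $\bar a$ is not a consistent answer in $D$. So some stable model $M$ omits $Ans(\bar a)$. By Theorem 3(b), $M^+$ omits it too. But Lemma 2 and Theorem 3(a) make $\bar a$ a consistent answer in $D^+$, a contradiction.

For the last statement, let $\Pi$ specify the repairs, and let $D$ be the instance built for it in A.5. Let $D^r$ be the disjoint union of $r$ copies of $D$, which we call *components*. Each component, including its copy of $C$ and its reserved strands, occupies its own interval of the Ramsey sequence.

No copy of $\alpha$ has a support in $D^r$, since identifying the components would give a support in $D$. Take a maximal consistent subset $J$ of $D^r$. It is a repair, and it witnesses no copy of $\alpha$. Let $M$ be a stable model with output $J$.

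Suppose that, for some component, every atom of $M$ containing one of its non-null constants is an annotation. No such atom contains a non-null constant of another component. We can therefore carry out A.5 inside this component, treating the constants of the others as fixed. The renamings still preserve the whole order. Atoms over the other components are unchanged by them, and are left out of letters and profiles, so the same $n$ and $m$ suffice.

We obtain a stable model $M^+$ over an instance in which this copy of $\alpha$ has a support, although the output of $M^+$ does not witness it. By Lemma 2, that output is not a repair, a contradiction.

Thus each of the $r$ components meets an atom that is not an annotation. If $c$ is the largest arity in $\Pi$, there are at least $r/c=|D^r|/(c|D|)$ such atoms. □
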